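# One-Sided Exponential Inequalities for U-statistics of Order Two, via the Largest Eigenvalue of the Kernel Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $U_n$ be a degenerate U-statistic of order two in independent variables, with bounded kernels and variance $C^2$. Suppose that the largest eigenvalue of its kernel matrix is almost surely at most $L$. For $0\le\lambda L\le 1/10$, we show that $\log\mathbb Ee^{\lambda U_n}$ equals its Gaussian chaos counterpart up to a relative error of order $\lambda L$. We deduce that $\mathbb P(U_n\ge C\sqrt{2u}+10Lu)\le e^{-u}$ for all $u>0$. In particular, for a bounded positive definite kernel, the lower tail satisfies Bernstein's inequality with the exact variance. The same holds for double Poisson integrals of such kernels.

## 1. Introduction

The deviations of a degenerate U-statistic of order two at probability $e^{-u}$ are usually bounded by four terms,
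$$C\sqrt u+Du+Bu^{3/2}+Au^2. \tag{1.1}$$
Here $C^2$ is the variance, $A$ bounds the kernels, and $B$, $D$ are intermediate norms. This estimate is due to Giné, Latała and Zinn [9], and Houdré and Reynaud-Bouret [10] gave a martingale proof with explicit constants. Later work covers higher orders (Adamczak [1], Major [14]), multiple Poisson integrals (Adamczak and Kutek [2]), and a logarithmic gain in the last term for sparse chaoses (Dai, He, Wang and Zhu [6]).

The theorems of [10] are stated for one tail, but their parameters do not see the sign of the kernel. The statistical example given there has a positive definite kernel, and for the Gaussian analogue of such a statistic the two tails are very different: the lower one is sub-Gaussian (Laurent and Massart [13]). Which terms of (1.1) does the lower tail really need? More generally, is there a one-sided parameter which does for a U-statistic what the bound on the summands does in Bernstein's inequality?

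We show that an almost sure upper bound $L$ on the largest eigenvalue of the kernel matrix is such a parameter, however large the negative eigenvalues may be. For $0\le\lambda\le1/(10L)$, the log-Laplace transform is comparable from both sides with that of the associated Gaussian chaos, and their ratio tends to one uniformly as $\lambda L\to0$ (Theorem 3.1). This gives the deviation bound $C\sqrt{2u}+10Lu$ (Theorem 3.5). It also gives the first order asymptotics of the $e^{-u}$-quantile, when $u\to\infty$ and $Lu$ is negligible compared with the Chernoff level of the chaos (Theorem 3.7).

For the lower tail of a positive definite kernel one can take $L=A$. The terms in $B$ and $D$ then disappear, and $Au^2$ becomes $10Au$. The Gaussian term dominates up to $u$ of order $(C/A)^2$, against at most $(C/A)^{2/3}$ in (1.1). For other kernels $L$ can be of order $nA$, and our results do not replace (1.1).

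We know of no earlier inequality of this form for general degenerate kernels. The lower tail bounds of Bachmann and Peccati [3] for Poisson U-statistics rest on pointwise nonnegativity of the kernel, which degeneracy excludes. Skórski's sharp Hanson–Wright inequality [18] concerns real variables whose sub-Gaussian proxy equals their variance, and it involves the two-sided operator norm. Closest to Theorem 3.1 are limit theorems for repulsive gases: Kennedy's work [12] on Debye–Hückel theory for charge symmetric systems, and the determinant limit of Delgadino, Gvalani and Rosenzweig [7]. The latter treats singular kernels, which we do not, at the scale $\lambda=\beta/n$ with $\beta$ fixed. Our estimate is nonasymptotic and, for bounded repulsive kernels, reaches $\lambda$ of order one.

As in [10], we reveal the variables one at a time. We do so under an arbitrary change of measure, following the conditional laws of the variables still hidden. This device and its entropy accounting come from correlation rounding [15] and its use in mean-field bounds [8], [11]. Log-determinant corrections to the mean field are also classical; see for instance [19]. The new point is that the one-sided spectral bound makes this correction smooth with respect to relative entropy (Lemma 3.3).

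## 2. Background

Let $T_1,\dots,T_n$ be independent variables in Polish spaces, with laws $P_1,\dots,P_n$. For $j<i$, let $g_{i,j}$ be bounded Borel functions such that
$$\mathbb E(g_{i,j}(T_i,T_j)\mid T_i)=\mathbb E(g_{i,j}(T_i,T_j)\mid T_j)=0. \tag{2.1}$$
Set
$$U_l=\sum_{j<i\le l}g_{i,j}(T_i,T_j),\qquad C^2=\mathbb EU_n^2=\sum_{j<i\le n}\mathbb E\,g_{i,j}(T_i,T_j)^2 .$$
By (2.1), $(U_l)$ is a martingale for $\mathcal F_l=\sigma(T_1,\dots,T_l)$. Put $g_{j,i}(y,x)=g_{i,j}(x,y)$ and $g_{i,i}=0$. The *kernel matrix* is $G=(g_{i,j}(T_i,T_j))_{i,j\le n}$.

*In what follows, $L>0$ is any number such that $\lambda_{\max}(G)\le L$ almost surely.*

**Lemma 2.1.** *For all $f_i\in L^1(P_i)$,*
$$\sum_{i,j}\mathbb E\big(g_{i,j}(T_i,T_j)f_i(T_i)f_j(T_j)\big)\le L\sum_i\big(\mathbb E|f_i(T_i)|\big)^2 .$$

*Proof.* Let $c_i=\mathbb E|f_i(T_i)|$. Take independent $T_i'$ with laws $|f_i|P_i/c_i$ (or $P_i$ if $c_i=0$). Their kernel matrix $G'$ satisfies $\lambda_{\max}(G')\le L$ almost surely, by absolute continuity. With $v_i=c_i\operatorname{sgn}f_i(T_i')$, the left side is $\mathbb E\langle v,G'v\rangle$. □

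On $\bigoplus_iL^2(P_i)$, consider the self-adjoint Hilbert–Schmidt operator
$$(\mathcal Gf)_i(x)=\sum_j\mathbb E\big(g_{i,j}(x,T_j)f_j(T_j)\big).$$
Its eigenvalues satisfy $\sum_r\mu_r^2=2C^2$, and $\mu_r\le L$ by Lemma 2.1. The *Gaussian chaos associated with $U_n$* is $W=\frac12\sum_r\mu_r(\zeta_r^2-1)$, where the $\zeta_r$ are independent standard normal variables. Let $\Psi(\lambda)=\log\mathbb Ee^{\lambda W}\in[0,\infty]$. For $0\le\lambda<1/L$,
$$\Psi(\lambda)=-\frac12\sum_r\big(\log(1-\lambda\mu_r)+\lambda\mu_r\big)=\frac12\sum_r\mu_r^2\int_0^\lambda\frac{s\,ds}{1-s\mu_r}.$$
For $0\le s\le\lambda$ we have $\frac{1-\lambda L}{1-\lambda\mu_r}\le\frac1{1-s\mu_r}\le\frac1{1-\lambda L}$. It follows that
$$\Psi(\lambda)\le\frac{\lambda^2C^2}{2(1-\lambda L)},\qquad \lambda\Psi'(\lambda)\le\frac{2\Psi(\lambda)}{1-\lambda L},\qquad \lambda\Psi''(\lambda)\le\frac{\Psi'(\lambda)}{1-\lambda L}. \tag{2.2}$$
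Moreover $e^{-2\Psi(\lambda)}$ is the regularized determinant $\det_2(\mathrm{Id}-\lambda\mathcal G)$, which is continuous in $\mathcal G$ for the Hilbert–Schmidt norm [17, Chapter 9].

We use three standard facts on the relative entropy $H(\cdot|\cdot)$, on finite sets only [5, Chapters 2 and 4].

**(Gibbs' formula)** $\log\mathbb E_Pe^{f}=\sup_\nu\{\mathbb E_\nu f-H(\nu|P)\}$.

**(Pinsker's inequality)** $\|Q'-Q\|_1^2\le2H(Q'|Q)$.

**(Bernstein's inequality, dual form)** Suppose that $f_i-\mathbb E_{Q_i}f_i\le\beta$ for all $i$ and that $\sum_i\operatorname{Var}_{Q_i}f_i\le\sigma^2$. With $H=\sum_iH(Q_i'|Q_i)$,
$$\sum_i(\mathbb E_{Q_i'}f_i-\mathbb E_{Q_i}f_i)\le\sigma\sqrt{2H}+\beta H/3. \tag{2.3}$$
This is Gibbs' formula combined with the usual bound $s^2\sigma^2/(2-2s\beta/3)$ on the log-Laplace transform, optimized in $s$.

## 3. Exponential Inequalities

Our main result compares $U_n$ with $W$.

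**Theorem 3.1.** *Assume (2.1) and $\lambda_{\max}(G)\le L$ almost surely. For $0\le\lambda\le1/(10L)$,*
$$(1-7\lambda L)\,\Psi(\lambda)\le\log\mathbb Ee^{\lambda U_n}\le\frac{\Psi(\lambda)}{1-9\lambda L}. \tag{3.1}$$

We first reduce to finite state spaces. Take increasing finite partitions generating the Borel sets, and replace $G$ by its conditional expectation given the cells containing $T_1,\dots,T_n$. This preserves (2.1), and it preserves the bound $L$ because $\lambda_{\max}$ is convex. As the partitions are refined, the kernels converge boundedly and almost surely, so all members of (3.1) converge. We may therefore assume that $P_i$ has a finite support $S_i$.

Fix $\lambda>0$ and put
$$a=\lambda L\le\frac1{10},\qquad b=\frac a{1-a}\le\frac{10}9a,\qquad c=\frac{b(1+4b)}2\le0.81\,a .$$
Let $S$ be the disjoint union of the $S_i$, which we call blocks. Let $(e_x)$ be the canonical basis of $\mathbb R^S$ and $|\cdot|$ the Euclidean norm. For $m\in\mathbb R^S$, write $m_i$ for its part in block $i$, and set $\|m\|^2=\sum_i\|m_i\|_1^2$. Let $g$ be the symmetric matrix with entries $\lambda g_{i,j}(x,z)$, for $x\in S_i$ and $z\in S_j$. Its diagonal blocks vanish, and Lemma 2.1 reads
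$$\langle m,gm\rangle\le a\|m\|^2\qquad(m\in\mathbb R^S). \tag{3.2}$$

Let $\mathcal Q$ be the set of $Q\in\mathbb R^S$ whose blocks are probability vectors. It contains $P=(P_i)$, and $gP_i=0$ by (2.1). For $Q\in\mathcal Q$ and $x\in S_i$, put
$$\xi_x=e_x-Q_i,\qquad\Gamma_i=\sum_{x\in S_i}Q(x)\xi_x\xi_x^{\top}=\operatorname{diag}Q_i-Q_iQ_i^\top,\qquad\Gamma_{>j}=\sum_{i>j}\Gamma_i .$$
Then $\|\xi_x\|\le2$, $(\Gamma_if)(x)=Q(x)\langle\xi_x,f\rangle$ on $S_i$, and $\langle f,\Gamma_if\rangle=\operatorname{Var}_{Q_i}f$. If $\Gamma$ is one of the $\Gamma_i$ or $\Gamma_{>j}$, the Cauchy–Schwarz inequality gives
$$\|\Gamma f\|^2\le\langle f,\Gamma f\rangle,\qquad\text{and hence}\qquad\|\Gamma^{1/2}v\|\le|v|. \tag{3.3}$$
By (3.2), the eigenvalues of $\Gamma^{1/2}g\Gamma^{1/2}$ are thus at most $a$. For $0\le j\le n$ we can then define
$$\Phi_j(Q)=-\tfrac12\log\det(\mathrm{Id}-\Gamma_{>j}\,g),\qquad k_j(Q)=g(\mathrm{Id}-\Gamma_{>j}\,g)^{-1}.$$
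These are smooth functions of $(Q_i)_{i>j}$, and $\Phi_n=0$. At $Q=P$, the matrix $g\Gamma_{>0}=g\operatorname{diag}P$ represents $\lambda\mathcal G$ and has trace zero. Therefore
$$\Phi_0(P)=\Psi(\lambda),\qquad\tfrac12\operatorname{tr}\big(k_0(P)\Gamma_{>0}(P)\big)=\lambda\Psi'(\lambda). \tag{3.4}$$

The proof rests on three lemmas. The first shows that the rows of $k_j$ have small variance, although those of $g$ need not. This is what removes the parameter $B$.

**Lemma 3.2.** *Fix $Q$ and $j$, and write $\Gamma=\Gamma_{>j}$, $k=k_j(Q)$. The matrix $k$ is symmetric and $k=g+g\Gamma k$. If each of $m,m'$ is supported in a single block, then*
$$\langle m,km\rangle\ge0,\qquad|\langle m,km'\rangle|\le b\|m\|\|m'\|, \tag{3.5}$$
$$\langle km,\Gamma km\rangle\le\min\Big\{\frac{\langle m,km\rangle}{1-a},\ \frac c2\|m\|^2\Big\}. \tag{3.6}$$

*Proof.* The identity $k=g+g\Gamma k$ follows from the definition. The matrix $\mathcal R=(\mathrm{Id}-\Gamma^{1/2}g\Gamma^{1/2})^{-1}$ has its spectrum in $(0,\frac1{1-a}]$, and
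$$k=g+g\Gamma^{1/2}\mathcal R\,\Gamma^{1/2}g,$$
so $k$ is symmetric.

For any $m\in\mathbb R^S$, put $f=km$, $y=\Gamma f$ and $r^2=\langle f,y\rangle$. Then $f=g(m+y)$, and $\|y\|\le r$ by (3.3). Using (3.2) and maximizing in $r$,
$$\langle m,km\rangle=\langle m+y,g(m+y)\rangle-r^2\le a(\|m\|+r)^2-r^2\le b\|m\|^2. \tag{3.7}$$

Now let $m$ be supported in block $i$, so that $\langle m,gm\rangle=0$. With $v=\Gamma^{1/2}gm$ we have $\langle m,km\rangle=\langle v,\mathcal Rv\rangle\ge0$ and $r^2=\langle v,\mathcal R^2v\rangle$. This proves the first bounds in (3.5) and (3.6).

For the second bound in (3.5), normalize $\|m\|=\|m'\|=1$. If the two blocks coincide, use (3.7) and the Cauchy–Schwarz inequality. If they differ, then
$$\pm2\langle m,km'\rangle\le\langle m\pm m',k(m\pm m')\rangle\le2b.$$

Taking $m'=e_x$ gives $\max|f|\le b\|m\|$. Hence $\|y_i\|_1\le(\operatorname{Var}_{Q_i}f)^{1/2}\le b\|m\|$. Finally,
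$$4r^2=4\langle y,g(m+y)\rangle=\langle m+2y,g(m+2y)\rangle\le a\big(\|m\|^2+4\|m\|\|y_i\|_1+4r^2\big).$$
Thus $4r^2\le b(1+4b)\|m\|^2$, which completes (3.6). □

**Lemma 3.3.** *Let $Q,Q'\in\mathcal Q$, with $H=\sum_{i>j}H(Q_i'|Q_i)<\infty$. Define $\phi$, at the point $Q$, by $\phi(x)=\frac12\langle\xi_x,k_j\xi_x\rangle$ on the blocks $i>j$ and $\phi=0$ elsewhere. Then $0\le\phi\le2b$ and*
$$-(b+c)H\le\Phi_j(Q')-\Phi_j(Q)-\langle\phi,Q'-Q\rangle\le cH .$$

*Proof.* The bounds on $\phi$ follow from (3.5). Let $m$ be the part of $Q'-Q$ in the blocks $i>j$. Evaluate $\xi_x$, $\Gamma=\Gamma_{>j}$, $k=k_j$ and $\Phi=\Phi_j$ at $q=Q+tm$, and denote derivatives in $t$ by dots. Since each $m_i$ has total mass zero,
$$\dot\Gamma=\sum_xm(x)\xi_x\xi_x^\top,\qquad\ddot\Gamma=-2\sum_im_im_i^\top,\qquad\dot k=k\dot\Gamma k,\qquad\dot\Phi=\tfrac12\operatorname{tr}(k\dot\Gamma).$$
In particular $\dot\Phi(0)=\langle\phi,m\rangle$, and
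$$\ddot\Phi=\frac12\sum_{x,z}m(x)m(z)\langle\xi_x,k\xi_z\rangle^2-\sum_i\langle m_i,km_i\rangle. \tag{3.8}$$

Let $0<t<1$. Restrict all sums to the points of the blocks $i>j$ where $q>0$; the vector $m$ vanishes elsewhere. Put $\chi(t)=\sum_xm(x)^2/q(x)$. By (3.6),
$$\sum_zq(z)\langle\xi_x,k\xi_z\rangle^2=\langle k\xi_x,\Gamma k\xi_x\rangle\le2c .$$
We also have
$$2|m(x)m(z)|\le m(x)^2\frac{q(z)}{q(x)}+m(z)^2\frac{q(x)}{q(z)}.$$
So the first term of (3.8) is at most $c\chi$ in absolute value. By (3.5), the last sum lies between $0$ and $b\|m\|^2\le b\chi$. Hence $-(b+c)\chi\le\ddot\Phi\le c\chi$.

The function $t\mapsto\sum_{i>j}H(q_i|Q_i)$ has second derivative $\chi$, and it vanishes at $0$ together with its first derivative. Thus $\int_0^1(1-t)\chi(t)\,dt=H$, and Taylor's formula gives the result. □

Now let $\nu$ be any probability measure on $\prod_iS_i$. We still write $T_i$ for the coordinates. The conditional marginals
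$$Q^j=\mathbb E_\nu\Big(\sum_ie_{T_i}\,\Big|\,\mathcal F_j\Big),\qquad0\le j\le n,$$
form a martingale with values in $\mathcal Q$. Its increments are $Q^j-Q^{j-1}=\xi^j+m^j$, where $\xi^j=e_{T_j}-Q_j^{j-1}$ and $m^j$ is supported in the blocks $i>j$. Put
$$J=\sum_iH(Q_i^0|P_i),\qquad I_j=\sum_{i>j}H(Q_i^j|Q_i^{j-1}),\qquad I=\sum_j\mathbb E_\nu I_j .$$
The density of $\nu$ with respect to $\bigotimes_iP_i$ is $\prod_iQ_i^{i-1}(T_i)/P_i(T_i)$. Writing each factor as a telescoping product through $Q_i^0,\dots,Q_i^{i-1}$ gives
$$H\big(\nu\,\big|\textstyle\bigotimes_iP_i\big)=I+J. \tag{3.9}$$
Finally, define
$$f^j=k_j(Q^{j-1})\,\xi^j,\qquad y^j=\Gamma_{>j}(Q^{j-1})f^j,\qquad r_j^2=\langle f^j,y^j\rangle,$$
$$V=\frac12\sum_j\mathbb E_\nu\langle\xi^j,f^j\rangle,\qquad R=\frac12\sum_j\mathbb E_\nu r_j^2 .$$
By Lemma 3.2, for all $i$ and $j$,
$$R\le\frac V{1-a},\qquad\big|f^j-\mathbb E_{Q_i^{j-1}}f^j\big|\le4b\ \text{ on }S_i. \tag{3.10}$$
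The quantity $V$ plays the role that the angle bracket has in [10].

**Lemma 3.4.** *For every $\nu$,*
$$V-cI\le\Phi_0(Q^0)\le\frac V{1-b}+(b+c)I, \tag{3.11}$$
$$\lambda\mathbb E_\nu U_n=\tfrac12\langle Q^0,gQ^0\rangle+V-R+\sum_j\mathbb E_\nu\Big[\langle f^j,m^j\rangle+\tfrac12\langle m^j-y^j,g(m^j-y^j)\rangle\Big]. \tag{3.12}$$

*Proof.* Since $\Phi_n=0$,
$$\Phi_0(Q^0)=\sum_{j=1}^n\mathbb E_\nu(\Phi_{j-1}-\Phi_j)(Q^{j-1})-\sum_{j=1}^n\mathbb E_\nu\big(\Phi_j(Q^j)-\Phi_j(Q^{j-1})\big).$$
Apply Lemma 3.3 to the second sum. The linear terms have mean zero by the martingale property, so this sum lies in $[-(b+c)I,cI]$.

For the first sum, use at the point $Q^{j-1}$ the factorization
$$\mathrm{Id}-\Gamma_{>j-1}\,g=(\mathrm{Id}-\Gamma_jk_j)(\mathrm{Id}-\Gamma_{>j}\,g).$$
It gives $\Phi_{j-1}-\Phi_j=-\frac12\log\det(\mathrm{Id}-K_j)$, where $K_j=\Gamma_j^{1/2}k_j\Gamma_j^{1/2}$. By (3.3) and (3.5), the spectrum of $K_j$ lies in $[0,b]$. Its trace is $\mathbb E_\nu(\langle\xi^j,f^j\rangle\mid\mathcal F_{j-1})$. The first sum therefore lies in $[V,V/(1-b)]$, and (3.11) follows.

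Next, $\lambda U_n=\frac12\langle Q^n,gQ^n\rangle$. By orthogonality of martingale increments,
$$\lambda\mathbb E_\nu U_n=\tfrac12\langle Q^0,gQ^0\rangle+\tfrac12\sum_j\mathbb E_\nu\langle\xi^j+m^j,g(\xi^j+m^j)\rangle .$$
Write $\xi^j+m^j=(\xi^j+y^j)+(m^j-y^j)$ and expand, using $g(\xi^j+y^j)=f^j$. This is (3.12). □

*Proof.* **[Theorem 3.1]** By Gibbs' formula and (3.9),
$$\log\mathbb Ee^{\lambda U_n}=\sup_\nu\Delta(\nu),\qquad\text{where}\quad\Delta(\nu)=\lambda\mathbb E_\nu U_n-I-J .$$

*Upper bound.* We estimate the terms of (3.12). Since $gP=0$, Pinsker's inequality and (3.2) give $\frac12\langle Q^0,gQ^0\rangle\le\frac a2\|Q^0-P\|^2\le aJ$. By (2.3) and (3.10),
$$\langle f^j,m^j\rangle\le r_j\sqrt{2I_j}+\tfrac{4b}3I_j.$$
By (3.2), (3.3) and Pinsker's inequality,
$$\langle m^j-y^j,g(m^j-y^j)\rangle\le a\big(\sqrt{2I_j}+r_j\big)^2 .$$
Summing and applying the Cauchy–Schwarz inequality, we obtain
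$$\Delta(\nu)\le V-(\sqrt I-\sqrt R)^2+a(\sqrt I+\sqrt R)^2+\tfrac{4b}3I-(1-a)J. \tag{3.13}$$

Put $\kappa=1/(1-6a)$ and $\eta=4b/3+\kappa c$, and note that $a+\eta<1/2$. Maximizing a quadratic polynomial in $\sqrt I$, and then using (3.10),
$$-(\sqrt I-\sqrt R)^2+a(\sqrt I+\sqrt R)^2+\eta I\le\frac{4a+(1-a)\eta}{1-a-\eta}\,R\le\frac{4b+\eta}{1-a-\eta}\,V .$$
We claim that the last coefficient is at most $\kappa-1$. After clearing denominators and dividing by $b$, the claim becomes
$$4(1-6a)+\frac43+\frac{1+3a}{2(1-a)(1-6a)}\le6(1-a)^2 .$$
The left side is convex on $[0,1/10]$. It equals $35/6$ at $0$ and is less than $4.74$ at $1/10$. It is therefore at most $6-12a\le6(1-a)^2$, as claimed. Now (3.13) and (3.11) give
$$\Delta(\nu)\le\kappa(V-cI)-(1-a)J\le\kappa\,\Phi_0(Q^0)-(1-a)J. \tag{3.14}$$

It remains to pass from $Q^0$ to $P$. Let $\phi$ be the function of Lemma 3.3 for $j=0$ and $Q=P$. By (3.4), $\sum_i\mathbb E_{P_i}\phi=\lambda\Psi'(\lambda)$. Since $0\le\phi\le2b$, (2.2) yields
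$$\sum_i\operatorname{Var}_{P_i}\phi\le2b\lambda\Psi'(\lambda)\le\frac{4b}{1-a}\Psi(\lambda)\le6a\Psi(\lambda).$$
Lemma 3.3 and (2.3) then give
$$\Phi_0(Q^0)\le\Psi(\lambda)+\sqrt{12a\Psi(\lambda)J}+(c+2b/3)J .$$
We insert this in (3.14). Since $(1-a)(1-6a)-c-2b/3\ge1-9a$,
$$\frac{\Delta(\nu)}\kappa\le\Psi(\lambda)+\sqrt{12a\Psi(\lambda)J}-(1-9a)J\le\Big(1+\frac{3a}{1-9a}\Big)\Psi(\lambda)=\frac{1-6a}{1-9a}\,\Psi(\lambda).$$
This is the upper bound in (3.1).

*Lower bound.* We construct $\nu$ so that $m^j=y^j$. The construction is in the spirit of the Gram–Schmidt walk [4]. Start from $Q^0=P$. Given $T_1,\dots,T_{j-1}$, draw $T_j$ from $Q_j^{j-1}$ and set $Q^j=Q^{j-1}+\xi^j+y^j$.

For $i>j$ this means that $Q_i^j=(1+z)Q_i^{j-1}$, where $z=f^j-\mathbb E_{Q_i^{j-1}}f^j$. By (3.5), $|z|\le4b<1/2$, so $Q^j\in\mathcal Q$. Given the past, $y^j$ is linear in $\xi^j$, so $(Q^j)$ is a martingale. It ends at $\sum_ie_{T_i}$. It is therefore the martingale of conditional marginals of the resulting law $\nu$.

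For this law $J=0$, and (3.12) reads $\lambda\mathbb E_\nu U_n=V+R$. For $|z|\le1/2$,
$$(1+z)\log(1+z)-z=\sum_{p\ge2}\frac{(-z)^p}{p(p-1)}\le\frac{z^2}2+\frac{|z|^3}4 ,$$
so that $I\le(1+2b)R$. By (3.10),
$$\Delta(\nu)=V+R-I\ge V-2bR\ge(1-3a)V.$$
On the other hand, by (3.4), (3.11) and $b+c\le2a$,
$$\Psi(\lambda)\le\Big(\frac1{1-b}+\frac{2a(1+2b)}{1-a}\Big)V\le(1+1.25a+2.72a)V\le(1+4a)V .$$
Since $(1-3a)/(1+4a)\ge1-7a$, the proof is complete. □

We return to general state spaces and deduce the tail bound.

**Theorem 3.5.** *Assume (2.1) and $\lambda_{\max}(G)\le L$ almost surely. For all $u>0$,*
$$\mathbb P\Big(\max_{l\le n}U_l\ge C\sqrt{2u}+10Lu\Big)\le e^{-u}. \tag{3.15}$$

*Proof.* We may assume that $C>0$. By (3.1) and (2.2), for $0<\lambda<1/(10L)$,
$$\log\mathbb Ee^{\lambda U_n}\le\frac{\lambda^2C^2}{2(1-10\lambda L)}.$$
Apply Doob's inequality to the submartingale $(e^{\lambda U_l})$, with $1/\lambda=10L+C/\sqrt{2u}$. □

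A symmetric function $h$ is called positive definite if all matrices $(h(x_p,x_q))_{p,q}$ are positive semidefinite. Its supremum on the diagonal then equals $\sup|h|$.

**Corollary 3.6.** *Let $g_{i,j}=h$ for $j<i$, where $h$ is positive definite, satisfies (2.1) and is bounded by $A>0$. For all $u>0$,*
$$\mathbb P\Big(\min_{l\le n}U_l\le-C\sqrt{2u}-10Au\Big)\le e^{-u}.$$
*This applies in particular to $U_l=\sum_{j<i\le l}\langle T_i,T_j\rangle$, for independent centered vectors of a separable Hilbert space with $|T_i|^2\le A$.*

*Proof.* The kernel matrix of $-U_n$ is $\operatorname{diag}(h(T_i,T_i))-(h(T_i,T_j))_{i,j}$, whose eigenvalues are at most $A$. □

The lower bound in (3.1) allows us to identify the quantiles as well. For $C>0$, define the Chernoff level of $W$ by
$$x(u)=\inf_{\lambda>0}\frac{\Psi(\lambda)+u}\lambda .$$

**Theorem 3.7.** *Consider a sequence of U-statistics as in Theorem 3.1, along which $n$, the laws, the kernels, $L$ and $u$ may all vary. Suppose that $u\to\infty$ and $Lu/x(u)\to0$. Then for each $\varepsilon\in(0,1)$, eventually*
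$$\mathbb P\big(U_n\ge(1+\varepsilon)x(u)\big)\le e^{-u}\le\mathbb P\big(U_n\ge(1-\varepsilon)x(u)\big).$$

*Proof.* Write $x=x(u)$, $\delta=Lu/x$ and $\theta(s)=\Psi(su/x)/u$. Then $\inf_{s>0}(\theta(s)+1)/s=1$, and $\theta(s)/s$ is nondecreasing. Since $(\theta(s)+1)/s\ge2$ for $s\le1/2$, it follows that
$$\theta(s)\le s\quad(s\le\tfrac12),\qquad\min_{1/2\le s\le s_1}\frac{\theta(s)+1}s\le1+\frac1{s_1}\quad(s_1>1). \tag{3.16}$$
By (2.2), $s\theta'\le2\theta/(1-s\delta)$ and $0\le s\theta''\le\theta'/(1-s\delta)$ for $s<1/\delta$. So $\theta$, $\theta'$ and $\theta''$ are eventually bounded on each compact subset of $(0,\infty)$. It suffices to argue along a subsequence on which $\theta$ converges locally in $C^1$ to a convex function $\Theta$. By Theorem 3.1,
$$u^{-1}\log\mathbb Ee^{suU_n/x}\to\Theta(s)\qquad(s>0).$$
By (3.16), some $s$ satisfies $\Theta(s)+1<(1+\varepsilon)s$. Markov's inequality then gives the first assertion.

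For the second, let $E(s)=s\Theta'(s)-\Theta(s)$. This function is continuous, and it tends to $0$ at $0$ because $0\le E\le\Theta$. Recall also that $\Theta(s)\ge s-1$. We claim that some $s$ satisfies $E(s)<1$ and $\Theta'(s)>1-\varepsilon$.

If $E<1$ everywhere, take $s$ large and use $\Theta'(s)\ge\Theta(s)/s\ge1-1/s$. Otherwise let $s_0$ be the first point where $E=1$. Then $\Theta'(s_0)=(\Theta(s_0)+1)/s_0\ge1$, and we take $s$ slightly smaller than $s_0$.

Under the law with density proportional to $e^{suU_n/x}$, Markov's inequality and the differentiability of $\Theta$ at $s$ show that $U_n/x\to\Theta'(s)$ in probability. Changing the measure back gives
$$\liminf u^{-1}\log\mathbb P\big(U_n\ge(1-\varepsilon)x\big)\ge-E(s)>-1 .\qquad\square$$

We give two examples. The first is the one considered in [10]. The $T_i$ are uniform on $[0,1)$, which is divided into $d\ge2$ equal intervals. The kernel $h(x,y)$ equals $d-1$ if $x$ and $y$ lie in the same interval, and $-1$ otherwise. It is positive definite, with $A=d-1$ and $C^2=\binom n2(d-1)$. By Corollary 3.6, with probability at least $1-e^{-u}$,
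$$\frac{2U_n}{n(n-1)}>-2\sqrt{\frac{(d-1)u}{n(n-1)}}-\frac{20(d-1)u}{n(n-1)} .$$
For $d=n$, the second term is negligible when $u=o(n)$, whereas the last term of (1.1) is negligible only when $u=o(n^{1/3})$. The argument makes no use of the multinomial structure. It applies equally to the kernel of the projection onto any finite orthonormal system of bounded centered functions.

For the second example, let $Y_i$ be independent centered variables with $|Y_i|\le1$ and variances $\sigma_i^2$. Let $K\neq0$ be a symmetric matrix with zero diagonal. The largest eigenvalue of $(K_{ij}Y_iY_j)$ is at most $\lambda_{\max}(K)$, so
$$\mathbb P\Big(\langle Y,KY\rangle\ge2\Big(u\sum_{i,j}K_{ij}^2\sigma_i^2\sigma_j^2\Big)^{1/2}+20\,\lambda_{\max}(K)\,u\Big)\le e^{-u}.$$
This Hanson–Wright inequality has the exact variance term however sparse the $Y_i$ are, and its second term ignores the negative spectrum of $K$.

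## 4. The Poisson framework

Let $N$ be a Poisson process on $\mathbb R_+$ with continuous compensator $\Lambda$, and let $M=N-\Lambda$. Let $f$ be a positive definite Borel kernel bounded by $A>0$, and set
$$Z_t=\int_0^t\!\int_0^{y^-}f(x,y)\,dM_x\,dM_y,\qquad C^2=\int_0^t\!\int_0^yf(x,y)^2\,d\Lambda_x\,d\Lambda_y .$$

We note that $\iint f\,dm\,dm\ge0$ for every finite signed measure $m$. To see this, sample $p$ independent points from the normalized variation of $m$, apply positive definiteness with the signs of $m$ as coefficients, take expectations and let $p\to\infty$. In particular the eigenvalues $\tau_r$ of $f$ on $L^2([0,t],d\Lambda)$ are nonnegative. Put
$$\Psi_f(\lambda)=\frac12\sum_r\big(\lambda\tau_r-\log(1+\lambda\tau_r)\big).$$

**Theorem 4.1.** *For $f$ as above and $0\le\lambda<1/(10A)$,*
$$(1-7\lambda A)\Psi_f(\lambda)\le\log\mathbb Ee^{-\lambda Z_t}\le\frac{\Psi_f(\lambda)}{1-9\lambda A}.$$
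*Moreover, for all $u>0$,*
$$\mathbb P\Big(\inf_{s\le t}Z_s\le-C\sqrt{2u}-10Au\Big)\le e^{-u}.$$

*Proof.* Add to $[0,t]$ a point $\partial$, and let $f$ vanish when either argument is $\partial$. For $n>\Lambda_t$, let $\pi_n$ be the law which equals $d\Lambda/n$ on $[0,t]$ and puts its remaining mass at $\partial$. Take $T_1,\dots,T_n$ independent with law $\pi_n$. With $\bar f(x)=\int_0^tf(x,y)\,d\Lambda_y$ and $w=\int_0^t\bar f\,d\Lambda$, the kernel
$$h_n(x,y)=\iint f\,d(\delta_x-\pi_n)\,d(\delta_y-\pi_n)=f(x,y)-\frac{\bar f(x)+\bar f(y)}n+\frac w{n^2}$$
is degenerate, positive definite and bounded by $A_n=A(1+\Lambda_t/n)^2$. Its U-statistic is
$$U_n=\sum_{j<i}f(T_i,T_j)-\frac{n-1}n\sum_i\bar f(T_i)+\frac{n-1}{2n}\,w .$$
Theorem 3.1 applies to $-U_n$ with $L=A_n$. We pass to the limit in each of its members.

The point process of those $T_i$ which differ from $\partial$ converges in total variation to $N$ on $[0,t]$. Hence $U_n\to Z_t$ in law. By positive definiteness, $-U_n\le\frac12\sum_ih_n(T_i,T_i)$. This is at most a constant times $1+\#\{i:T_i\ne\partial\}$, whose exponential moments are bounded in $n$. Thus $\mathbb Ee^{-\lambda U_n}\to\mathbb Ee^{-\lambda Z_t}$.

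Let $\tau_r^{(n)}$ be the eigenvalues of $h_n$ on $L^2(n\pi_n)\simeq L^2([0,t],d\Lambda)\oplus\mathbb R$. On this space, $h_n-f$ has Hilbert–Schmidt norm $O(n^{-1/2})$. The operator $\mathcal G$ of $-U_n$ has the eigenvalues $-\frac{n-1}n\tau_r^{(n)}$, each counted once, and $\tau_r^{(n)}/n$, each counted $n-1$ times. The squares of the second family sum to $O(1/n)$. By continuity of the regularized determinant, $\Psi(\lambda)\to\Psi_f(\lambda)$. This proves the first assertion.

Since $\Psi_f(\lambda)\le\lambda^2C^2/2$ and $(Z_s)$ is a martingale, the second assertion follows as in Theorem 3.5. □

In the language of statistical mechanics, $\Psi_f$ is the Debye–Hückel approximation for a gas with pair potential $f$ in a neutralizing background. For bounded positive definite potentials, Theorem 4.1 bounds its relative error uniformly in the intensity.

## 5. Concluding Remarks

The relative error in (3.1) has the right order. Let the $T_i$ be random signs and $g_{i,j}(x,y)=-xy$, so that $L=1$. Then $n^{-1}\log\mathbb Ee^{\lambda U_n}\to\lambda/2$, while $n^{-1}\Psi(\lambda)\to-\frac12\log(1-\lambda)$. The ratio of these limits is $1-\lambda/2+O(\lambda^2)$.

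The factor $\sqrt2$ in (3.15) cannot be lowered. This follows from the central limit theorem for $\sum_iT_{2i-1}T_{2i}$, where again $L=1$. The factor $10$ cannot be replaced by a number below $1$. Indeed, for $g_{i,j}(x,y)=xy/(n-1)$ we have $L=1$, and $U_n$ tends in law to $(\zeta_1^2-1)/2$.

Positivity is also necessary for a Bernstein lower tail that is uniform in $n$. Let the $T_i$ be identically distributed, and let $h\neq0$ be a fixed bounded symmetric degenerate kernel with eigenvalues $\tau_r$. There is a finite $\gamma$ such that
$$\mathbb P\big(U_n\le-\gamma(C\sqrt u+u)\big)\le e^{-u}\qquad\text{for all }n\ge2,\ u>0,$$
if and only if all the $\tau_r$ are nonnegative. If they are, the averages of $h$ over finite partitions are positive definite. In the limit $\lambda_{\max}(-G)\le\sup|h|$ almost surely, and Theorem 3.5 applies. Conversely, $U_n/n$ tends in law to $\frac12\sum_r\tau_r(\zeta_r^2-1)$ [16, Section 5.5.2]. The displayed bound forces this limit to have a sub-Gaussian lower tail, which rules out a negative $\tau_r$.

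We have not determined the best constant in place of $10$. The value $1$ would mean that the Gaussian chaos bound $C\sqrt{2u}+Lu$ holds unchanged for every degenerate U-statistic of order two with $\lambda_{\max}(G)\le L$.
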